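# A lazy labeling method representing all extreme supported solutions of the biobjective shortest path problem in smoothed time Õ(m√(φD))

Claude

*Autonomous unpublished manuscript*

**Abstract:** We consider the extreme supported solutions of the one-to-all biobjective shortest path problem with non-negative costs. Existing labeling methods take at least one step for each of the N extreme supported points. We give a deterministic exact method that avoids this. It builds an index from which the points of any destination are read in polylogarithmic time each. Suppose that the costs are independent random variables in [0,1] with densities at most φ, or finely discretized versions of them. Then the expected running time is O(m√(φD) log⁵(mφ)) on every network with m arcs in which all nodes are within D arcs of the origin. On square grids with n nodes and uniform costs this is Õ(n^{5/4}), although the expected value of N is Ω(n^{3/2}). The same time suffices for the one-to-one problem and for the loading step of bicriterion traffic assignment. When m exceeds D²√φ by a polylogarithmic factor and φ ≥ 400, the bound is tight up to logarithms for methods that list the changes of the shortest path tree. Under the orthogonal vectors hypothesis, and in essentially the same range, no algorithm for the loading step improves it by a polynomial factor.

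**Keywords** Biobjective path problems; Supported efficient paths; Parametric shortest paths; Smoothed analysis.

## 1. Introduction

In the *biobjective shortest path* (BSP) problem every arc of a network with n nodes and m arcs has two costs. The *extreme supported points* of a destination t are the vertices of the lower-left convex hull of the cost vectors of the paths from the origin s to t. We write N_t for their number and N = Σ_t N_t. Finding them is Phase 1 of the two phase method [1, 2]. The one-to-all problem also arises in bicriterion traffic assignment, where travelers weigh the two costs differently and all trips from an origin must be loaded onto the network [3, 4].

There are two established approaches. The dichotomic method [5] solves a shortest path problem for each point of one destination. A recent version takes Θ(N_t m log n) time [6], and Bachtler et al. [7] study adjacency-based alternatives for general combinatorial problems. Parametric methods maintain a shortest path tree while the weight moves from one objective to the other. They were developed for special parametric costs by Karp and Orlin [8] and Young et al. [9], and for BSP by Mote et al. [1].

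Our starting point is the ratio-labeling algorithm of Sedeño-Noda and Raith [10]. It organizes the parametric method in the manner of Dijkstra's algorithm, with a stated running time of O(N(m + n log n)). Each label change causes one scan of the arcs at that node, so on sparse networks the work per label is already small. The obstacle is the number of labels, which exceeds 10⁸ in the largest experiment of [10].

We ask whether it is necessary to pay for every label. In the worst case N_t is n^{Θ(log n)}, even in planar networks (see [11]), which is far from what is observed in practice. We therefore use smoothed analysis [12] in the model of Beier and Vöcking [13]. An adversary chooses the network and, for each cost, a density on [0,1] bounded by φ. Earlier smoothed analyses bound the number of efficient or extreme solutions [14, 15] and then pay for each solution. The method proposed here can finish in polynomially less time than it would take to write the solutions down.

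Let D < n be the least number such that every node can be reached from s with at most D arcs. We prove the following.

- **Upper bound.** In expected time O(m√(φD) log⁵(mφ)) one can list the points of one destination, build an index for all destinations, and load all trips from s (Theorems 3 and 4). This is the cost of Õ(√(φD)) shortest path computations, where Õ hides logarithmic factors. The result also holds for discrete random costs with enough possible values.
- **Lower bounds.** For φ ≥ 400 and m at least of order D²√φ log³m, the tree can change Ω(m√(φD)) times. In essentially the same range, the orthogonal vectors hypothesis implies that every loading algorithm needs expected time (m√(φD))^{1−o(1)}, although the output has only m entries (Theorem 5).
- **Separation.** On square grids with uniform costs in [0,1], distant destinations have Ω(√n) points in expectation and E[N] = Ω(n^{3/2}). Our method takes expected time Õ(n^{5/4}) (Theorem 6).

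The method compares each arc with an outdated label of its head and corrects that label only when the comparison fails. The analysis shows that a typical arc needs about √(φD) corrections, however often the label changes.

Several tools come from elsewhere. Outdated copies of labels appear in approximate dynamic shortest path algorithms [16]. We use Euler tours [17], kinetic tournaments [18] and persistence [19]. The amortization of a kinetic tournament under range additions is known in programming contests as the "kinetic segment tree"; we prove the version we need. Sequences of shortest path trees are stored implicitly in [20], for a source moving around a face of an embedded graph. Square-root bounds arising from convexity occur in sandwich approximation [21] and in the smoothed analysis of the simplex method [22].

Section 2 states the problem and the model. Section 3 derives the method, and Section 4 implements it. Section 5 contains the smoothed analysis, the lower bounds and the result for grids. Section 6 concludes.

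## 2. The biobjective shortest path problem

Let G = (V, A) be a directed network without loops. Parallel arcs are allowed. Arc e has costs (c_e¹, c_e²), and deg⁻(v) is the number of arcs entering v. Arithmetic operations take unit time.

**Assumption 1.** Every node is reachable from s. All costs are non-negative, and no arc has both costs zero.

For λ ∈ [0,1] the *weight* of e is

$$c_e(\lambda)=(1-\lambda)c_e^1+\lambda c_e^2 .$$

It is positive for 0 < λ < 1. We call an affine function of λ a *line* and denote its slope by a prime. The weight of a path is a line, whose values at 0 and 1 are the two costs of the path.

The distance d_v(λ) from s to v is concave and piecewise linear. Its pieces correspond to the extreme supported points of v, so it has N_v − 1 breakpoints in (0,1).

A line *supports* a concave function g at λ if it is at least g on [0,1] and equals g at λ. We use the following fact repeatedly.

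(S) If two different lines support a concave piecewise linear function at λ₁ and at λ₂, where 0 < λ₁ ≤ λ₂ < 1, then the function has a breakpoint in [λ₁, λ₂].

**Definition 1.** Let w_t ≥ 0 be a demand for each t ≠ s. Let Ψ be a continuous distribution function on [0,1] that can be evaluated in constant time. A *loading* is a vector of arc flows ∫ x(λ) dΨ(λ), where x(λ) sends w_t units from s to each t along paths that are shortest at λ.

**Definition 2.** Let φ ≥ 1. An instance is *φ-smooth* if G and s are fixed, the 2m costs are independent, and one of the following holds.

- *Continuous case.* Each cost has a density on [0,1] bounded by φ.
- *Discrete case.* Each cost lies in {1/C, 2/C, …, 1} and takes each value with probability at most φ/C. Here C is an integer with (nφ)² ≤ C ≤ (mφ)^{O(1)}.

Rounding the costs of a continuous instance up to multiples of 1/C gives a discrete one. In both cases 0 ≤ d_v ≤ D.

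We need a crude bound B on E[N_v]. For any fixed subset of {0,1}^m and two linear objectives with independent coefficients of density at most φ on [0,1], the expected number of efficient solutions is O(m²φ) [14]. So in the continuous case we take B = O(m²φ).

In the discrete case, scale the costs by C. The edges of the lower-left hull are then distinct integer vectors of total ℓ₁-length at most 2nC. Any j distinct integer vectors in the plane have total length Ω(j^{3/2}), so we take B = O((nC)^{2/3}). Both bounds remain valid after an arc is deleted.

## 3. Solving the parametric program with outdated labels

Let T be a directed spanning tree rooted at s. The *label* ℓ_v is the line of the tree path to v. For an arc e = (u,v) put h_e = ℓ_u + c_e. The tree is optimal at λ exactly when h_e(λ) ≥ ℓ_v(λ) for all arcs.

We call e *improving* at λ if h_e(λ) = ℓ_v(λ) and h_e′ < ℓ_v′. An *interchange* replaces the tree arc entering v by the improving arc e. If T is optimal and 0 < λ < 1, then d_u(λ) < d_v(λ), so the result is again a tree. The line h_e − ℓ_v is added to all labels in the subtree of v. Hence:

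(1) An interchange at λ changes no label value at λ and increases no label slope.

The usual method keeps every reduced cost h_e − ℓ_v up to date. We instead give each non-tree arc e = (u,v) a *memory* y_e, which is a copy of ℓ_v taken at some earlier moment, and we watch the line

$$\rho_e=h_e-y_e .$$

The parameter only increases. So (1) gives y_e ≥ ℓ_v on [λ,1], where λ is its current value. Consequently:

(2) If ρ_e(λ) ≥ 0 for all non-tree arcs, then T is optimal at λ.

Arc e is *due* at λ if ρ_e(λ) = 0 and ρ_e′ < 0. A due arc is *inspected* as follows. If it is improving, it enters the tree, and the leaving arc receives the new ℓ_v as its memory. Otherwise we set y_e = ℓ_v and speak of a *false alarm*.

The method starts at λ = 0 with a tree that is lexicographically optimal for (c¹, c²), and with y_e = ℓ_v for all non-tree arcs. No arc is due at this point. While some arc is due, the method inspects one with the smallest *key* h_e(λ). When none is due, it increases λ to the next value at which one is. It stops if there is no such value below 1.

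**Theorem 1.** *Under Assumption 1, the tree is always optimal at the current λ. An arc whose memory is set at λ is not inspected again at that λ. Each arc entering v is inspected at most 2(N_v − 1) times.*

**Proof.** The inequalities ρ_e(λ) ≥ 0 hold initially. They are preserved when λ increases, by the choice of the next value. They are preserved by an interchange, by (1). When a memory is set, ρ_e becomes the reduced cost in an optimal tree, which is non-negative. The first claim now follows from (2).

Fix λ ∈ (0,1). Keys do not change while λ is fixed. An arc is not due immediately after its memory is set: after a false alarm it is not improving, and a leaving arc has ρ_e′ > 0. So an arc can become due only when the label of its tail changes.

An interchange at v has key d_v(λ) and changes labels only at nodes of distance at least d_v(λ). The arcs that it makes due therefore have larger keys. Hence the keys of the inspected arcs never decrease.

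When the memory of e = (u,v) is set, the current key is h_e(λ) > d_u(λ). Thus ℓ_u does not change again at this λ, which proves the second claim.

Each inspection of e ends a *window* [λ₁, λ₂]. Here y_e was set at λ₁, and the inspection occurs at λ₂ > λ₁. The windows of e have disjoint interiors. If e enters the tree, then ℓ_v and h_e are different lines supporting d_v at λ₂. At a false alarm e is due but not improving, so y_e ≠ ℓ_v, and these lines support d_v at λ₁ and λ₂ respectively.

By (S), every window contains a breakpoint of d_v. This also holds if λ₁ = 0, because the initial label is the first piece of d_v. Each breakpoint lies in at most two windows. □

No general position is assumed. Ties are handled by the order of the keys, as in Dijkstra's algorithm.

## 4. A lazy ratio-labeling algorithm

The line ρ_e depends on the current label of the tail only. An interchange therefore adds the *same* line to ρ_e for all watched arcs whose tail lies in one subtree. This can be done without visiting the subtree.

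**Algorithm 1: Lazy Ratio-Labeling (LRL)**

```
(1)  Compute a lexicographically optimal tree T;  λ = 0;  Q = empty heap;
(2)  For every non-tree arc e = (u,v):  y_e = ℓ_v;  watch e;
(3)  While some watched arc becomes due at a value below 1 do
(4)      Increase λ to the first such value;
(5)      Stop watching all due arcs and insert them in Q with keys h_e(λ);
(6)      While Q is not empty do
(7)          Extract an arc e = (u,v) of minimum key;
(8)          If e is improving then
(9)              Let e° be the tree arc entering v;
(10)             Add h_e − ℓ_v throughout the subtree of v;
(11)             Replace e° by e in T;  e = e°;
(12)         y_e = ℓ_v;  watch e;
(13)         Stop watching all due arcs and insert them in Q;
```

By (1), an arc in Q remains due until it is extracted. So LRL is the method of Section 3. Let I be the number of inspections and K ≤ I the number of interchanges.

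**Theorem 2.** *Under Assumption 1, LRL can be implemented in O((m + I) log³m) time and O(m) space. In particular, its time is always O(Σ_v deg⁻(v) N_v log³m).*

**Proof.** *Representation.* Write T as a sequence of nested brackets, with one pair for each node. Inside the brackets of u, but outside those of its children, place one slot for each arc leaving u. A subtree together with the arcs leaving its nodes is then a substring.

Store the sequence at the leaves of a height-balanced binary tree that supports splitting and joining in O(log m) time. We call the nodes of this binary tree *vertices*. Each vertex holds a pending line, which is to be added to all labels and all lines ρ_e below it. Pending lines are pushed down whenever we descend.

Lines 10–11 cut out a substring, add a pending line to it, and paste it after the opening bracket of u. This changes the subtrees of O(log m) vertices. The same bound holds for starting or ending the watch of an arc. A label is read in O(log m) time.

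*Finding due arcs.* Order the watched arcs lexicographically by (ρ_e(λ), ρ_e′, index of e). Each vertex stores the first watched arc below it, called its *winner*, with the line of that arc. Some watched arc is due exactly when the winner of the root is due.

A vertex is *unstable* if both its children have winners and the loser among these two has the smaller slope. Its *failure time* is the value of λ at which their lines cross. Every vertex also stores the earliest failure time in its subtree. Adding a common line changes neither the order nor the crossing points. So all these data can be maintained in constant time per changed vertex.

In line 4 we repeatedly move to the earlier of two values: the earliest failure time, and the value at which the winner of the root becomes due. At a failure time we descend to all failing vertices and recompute them and their ancestors from the bottom up.

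Let W be the set of vertices whose winner changes in this step. A failing vertex with no failing vertex below it belongs to W. The step therefore takes O(|W| log m) time. Each new winner has overtaken the old one, so it has a strictly smaller slope.

*Amortization.* Keep a token on every unstable vertex. We claim that, while preserving this, every vertex of W can hand one token to its parent (the root discards it). Consider a vertex x, working from the bottom up.

- If no child of x is in W, then either nothing changes at x, or winner and loser swap. In the second case x becomes stable and hands on its own token.
- If both children are in W, then x receives two tokens, which is enough.
- If exactly one child is in W, then x receives one token. It needs a second one only if it is in W and is unstable afterwards. If it was unstable before, it has a second token. If it was stable before and is in W, its new winner has a smaller slope than both former winners of its children. The new loser is one of these, so x remains stable.

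This proves the claim. There are O(m) tokens initially. After each update we discard the tokens of the O(log m) changed vertices and issue new ones as needed. The other vertices keep their heights, so each token is handed on O(log m) times.

Each inspection causes O(1) updates and heap operations. Hence O(m + I log m) tokens are issued, and each accounts for O(log²m) time. The last assertion follows from Theorem 1. □

The algorithm of [10] scans the arcs entering v at each label change of v. So LRL is never slower than that algorithm by more than a factor O(log³m).

### 4.1 An example

Take three parallel arcs from s to a with costs (1,9), (2,5) and (5,3). Add an arc (a,v) with costs (1,1) and an arc (s,v) with costs (12,9). Initially ℓ_a = 1 + 8λ and ℓ_v = 2 + 8λ. Table 1 lists all inspections. The label of v changes twice, but no arc entering v is examined at either change.

Table 1. Execution of LRL.

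| λ | Costs of the arc | h_e | y_e | Outcome |
|---|---|---|---|---|
| 1/5 | (2,5) | 2 + 3λ | 1 + 8λ | interchange |
| 2/5 | (5,3) | 5 − 2λ | 1 + 8λ | false alarm |
| 3/5 | (5,3) | 5 − 2λ | 2 + 3λ | interchange |
| 10/11 | (12,9) | 12 − 3λ | 2 + 8λ | false alarm |

### 4.2 Keeping track of all extreme supported solutions

The interchanges determine all labels, including those that the algorithm never reads.

**Theorem 3.** *Within the time bound of Theorem 2, LRL can do each of the following.*

*(a) List the extreme supported points of a given destination, using O(m) working space.*

*(b) Build an index of size O(n + K log n). For any t and λ, the index returns an extreme supported point of t that is optimal at λ in O(log²(n+K)) time. It lists the points of any t in O(log³(n+K)) time each. It returns a path for any of these points in O(log(n+K)) time per arc.*

*(c) Compute a loading, using O(m) space.*

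**Proof.** Let T₀ be the initial tree. Let T₁, T₂, … be the trees left after the last interchange at each successive value of λ. They are optimal on consecutive intervals of positive length that cover [0,1]. Hence the labels of t in these trees are exactly the pieces of d_t, with repetitions, in order of non-increasing slope. For (a), read ℓ_t in each of these trees and print it when it changes.

For (b), keep a second bracket sequence that holds only the labels and is modified only at interchanges. Each interchange writes O(log n) memory cells. Keep for every cell the list of its values, marked with interchange numbers [19]. A label in any T_i is a sum of O(log n) stored lines along a leaf-to-root path. It can be read by one binary search per cell.

A binary search on the intervals finds the tree for a given λ. A binary search on the slope of ℓ_t finds the next point of t. Paths are recovered from the marked lists of predecessor arcs.

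For (c), call a period during which an arc is continuously in the tree a *stay*. We compute the flow carried during a stay when that stay ends. Let in(v) be the net flow into v carried by the finished stays.

Suppose that a stay of the arc entering v ends at λ, and let S be the subtree of v. The total net flow into S so far is Ψ(λ) Σ_{t∈S} w_t. No other unfinished stay crosses the boundary of S. The stay therefore carried

$$\sum_{t\in S}\bigl(\Psi(\lambda)w_t-\mathrm{in}(t)\bigr).$$

The sums of w and of in over a substring are maintained in O(log n) time per operation. After adding this amount to the flow of the arc, we update in at its two ends. At λ = 1 the remaining stays are ended one by one in the same way. □

## 5. Smoothed complexity

### 5.1 The upper bound

Consider a parameter interval of length ε. On such an interval a distance function typically departs from a line by about Dε². This matters to an arc only if its reduced cost is equally small, which has probability about φDε². Among the 1/ε intervals of this length, the arc is therefore affected in about min(1/ε, φDε) ≤ √(φD). We now make this precise.

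Fix an arc e = (u,v) of a φ-smooth instance. Let d_v^{−e} be the distance to v in G − e, and put

$$f=\min\{d_v^{-e},D\},\qquad z=d_u+c_e-f .$$

The functions d_u and f are concave, take values in [0,D], and do not depend on the costs of e. Each has O(B) breakpoints in expectation. The function z is 2n-Lipschitz. Moreover:

(3) If some optimal tree at λ omits e, then f(λ) = d_v(λ), and z(λ) ≥ 0 is the reduced cost of e.

Put ψ = 0 in the continuous case and ψ = φ/C in the discrete case. Since C ≥ (nφ)², we have ψB = O(φ^{1/3}).

Condition on the costs of all other arcs, and let λ and x ≥ 0 depend only on them. One of the two costs of e has coefficient at least 1/2 in c_e(λ). Conditioning on the other cost as well gives

$$\Pr\bigl[\,|z(\lambda)|\le x\,\bigr]\le 4\varphi x+\psi .\tag{4}$$

Let g be d_u or f. For ε = 2^{−j} and a multiple α ∈ [0,1) of ε, define

$$\beta=\min\{\alpha+3\varepsilon,1\},\qquad \gamma=(\beta-\alpha)\bigl(g'(\alpha+)-g'(\beta-)\bigr).$$

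We call α *critical for g at scale ε* if [α, β] contains a breakpoint of g, and |z| ≤ γ holds at α + ε or at β.

**Lemma 1.** *At each scale, the expected number of critical values α is O(√(φD)).*

**Proof.** Let x = ε√(φD). Only O(√(φD)) intervals [α, β] are not contained in [x, 1−x].

Consider the remaining intervals, if there are any. Concavity and 0 ≤ g ≤ D give g′(x+) ≤ D/x and g′((1−x)−) ≥ −D/x. Each point is interior to at most three intervals. So the values γ sum to at most

$$3\varepsilon\cdot 3\cdot 2D/x=18\sqrt{D/\varphi}.$$

By (4), an interval that contains a breakpoint is critical with conditional probability at most 8φγ + 2ψ. Each breakpoint lies in at most four intervals. The expected total is therefore O(√(φD) + ψB) = O(√(φD)). □

**Theorem 4.** *On every φ-smooth instance,*

$$E[K]=O\bigl(m\sqrt{\varphi D}\,\log(m\varphi)\bigr),\qquad E[I]=O\bigl(m\sqrt{\varphi D}\,\log^2(m\varphi)\bigr).$$

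*Hence LRL performs all three tasks of Theorem 3 in expected time O(m√(φD) log⁵(mφ)).*

**Proof.** We count the inspections of the fixed arc e. Let ε₀ be the largest power of two not exceeding 1/(φnB). There are σ = O(log(mφ)) scales ε ≥ ε₀.

Call an interval [λ₁, λ₂] ⊂ (0,1) *short* if its length is less than ε₀. Otherwise assign to it the scale ε with ε ≤ λ₂ − λ₁ < 2ε, and the largest multiple α of ε with α < λ₁. Then

$$\alpha+\varepsilon\in[\lambda_1,\lambda_2]\subseteq[\alpha,\beta].$$

Intervals of the same scale with disjoint interiors receive different values α.

Call a breakpoint b of d_u or f *close* if |z(b)| ≤ 4nε₀. By (4), the expected number of close breakpoints is O(B(φnε₀ + ψ)) = O(√φ).

*Entries into the tree.* Every entry of e, except possibly the first, ends an *absence* [λ₁, λ₂] ⊂ (0,1) that began when e left the tree. By Theorem 1, λ₁ < λ₂. By (3), z is non-negative on the absence and zero at both ends.

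Just after e leaves we have h_e′ > ℓ_v′, and just before it returns we have h_e′ < ℓ_v′. The slope ℓ_v′ never increases, so ℓ_u has changed. By (S), the absence contains a breakpoint of d_u. If the absence is short, this breakpoint is close, because z is 2n-Lipschitz. A breakpoint lies in at most two absences.

Suppose that the absence is not short. The function c_e − f is convex, and z vanishes at λ₁ and λ₂. So on the absence, z is at most the excess of d_u over its chord. This excess is at most the value γ for g = d_u. Hence 0 ≤ z(α + ε) ≤ γ, and α is critical for d_u.

By Lemma 1, the expected number of entries of e is O(σ√(φD)).

*False alarms.* At most one window of e starts at 0. Let [λ₁, λ₂] be any other window that ends in a false alarm. Both y_e and the label ℓ_v at the inspection are lines of paths that avoid e. They are different, and by (3) they support f at λ₁ and λ₂ respectively. So the window contains a breakpoint of f.

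Since e is due at λ₂, we have z(λ₂) = y_e(λ₂) − f(λ₂). The function y_e − f vanishes at λ₁ and is 2n-Lipschitz. If the window is short, then |z(λ₂)| ≤ 2nε₀, and the breakpoint is close. A breakpoint lies in at most two windows.

Suppose that the window is not short. Since e is due at λ₂, we have d_u + c_e ≤ h_e ≤ y_e on [λ₂, 1]. Since y_e supports f at λ₁ > α, we have y_e′ ≤ f′(α+). Therefore, with γ taken for g = f,

$$z(\beta)\le y_e(\beta)-f(\beta)\le(\beta-\lambda_1)\bigl(f'(\alpha+)-f'(\beta-)\bigr)\le\gamma .$$

If z(β) ≥ 0, then α is critical for f. If z(β) < 0, then by (3) and continuity every optimal tree just before β contains e. So e enters the tree in [α, β], and we charge the window to this entry. An entry is charged at most four times per scale.

By Lemma 1 and the bound on entries, the expected number of false alarms of e is O(σ²√(φD)). Summing over all arcs and applying Theorems 2 and 3 completes the proof. □

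### 5.2 Lower bounds

We show that a subnetwork of depth D can encode about √(φD) bits in its distance function, in a way that survives the noise.

Let φ ≥ 400 and let p be a positive integer. Put

$$\eta=1/\varphi,\qquad q=\lfloor\sqrt\varphi/20\rfloor,\qquad R=pq,\qquad H=1/(16q^2)\ge 25\eta .$$

Divide [0,1] into R equal cells J₁, …, J_R with midpoints μ₁, …, μ_R. Let

$$\tau_i(\lambda)=H\max\{0,\,1-2R|\lambda-\mu_i|\}$$

be the tent of height H over J_i. Every cost below is a nominal value in [0, 1/2] plus independent noise, uniform on [0, η].

**Lemma 2.** *Let M ≥ max{p, √φ}. There is a function F with the following property. For every S ⊆ {1, …, R} there is a chain of p² consecutive bundles of parallel arcs, with O(p⁴q log³M) arcs in total, whose end-to-end distance X_S satisfies*

$$\Bigl|X_S(\lambda)-F(\lambda)+\sum_{i\in S}\tau_i(\lambda)\Bigr|\le4\eta\quad\text{for all }\lambda\in[0,1]$$

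*with probability at least 1 − M⁻².*

**Proof.** For j = 1, …, p consider the concave function

$$g_j(\lambda)=\frac14-\frac1{8q}\sum_{i\equiv j\ (\mathrm{mod}\ p)}|\lambda-\mu_i| .$$

Call its q + 1 pieces *base lines*. For each i ∈ S with i ≡ j, add the *extra line* given by the chord of g_j over J_i. The values of g_j lie in [1/8, 1/4] and its slopes lie in [−1/8, 1/8]. So all these lines take values in [0, 1/2] at 0 and at 1, and can serve as nominal costs.

The minimum of these lines is g_j − Σ τ_i/p, summed over i ∈ S with i ≡ j. At distance at least 1/R from J_i, the extra line of i exceeds g_j by at least 1/(8qR) > η/p.

Let Λ = ⌈10 ln M⌉. The chain has p bundles for each j. Each of these bundles contains p²Λ³ arcs for every base line and every extra line of g_j.

Let 𝓔 be the event that, in every bundle, every line has an arc whose two noise terms are both at most η/(pΛ). This fails for a given line in a given bundle with probability at most e^{−Λ}. There are at most M³ such pairs, so 𝓔 fails with probability at most M⁻⁷. Condition on 𝓔. The groups of arcs belonging to different lines or bundles remain independent.

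Let X be the distance using the base arcs only, and let F be its conditional expectation. Then F does not depend on S. For fixed λ, X(λ) is a sum of p² independent terms, each confined to an interval of length η/(pΛ). Hoeffding's inequality gives

$$\Pr\bigl[\,|X(\lambda)-F(\lambda)|>\eta/2\,\bigr]\le2e^{-\Lambda^2/2}\le 2M^{-10}.$$

The function X − F is 2p²-Lipschitz. We apply this bound at no more than 5M⁴ points, spaced at most η/(4p²) apart. It follows that |X − F| ≤ η on [0,1], except with probability 10M⁻⁶.

Finally, let λ ∈ J_i. Only the extra lines of i − 1, i and i + 1 can shorten a bundle at λ, and they occur in at most 3p bundles. In each of these the actual saving differs from the nominal saving by at most η/p. In all other bundles both savings are zero. Hence |X − X_S − Σ_{i∈S} τ_i| ≤ 3η. Since M ≥ 20, the total failure probability is at most M⁻². □

The *orthogonal vectors hypothesis* concerns two sets of M vectors in {0,1}^r, with r = ⌈log²M⌉. It states that, for every ε > 0, no bounded-error randomized algorithm decides in O(M^{2−ε}) time whether some vector of the first set is orthogonal to some vector of the second. It follows from the randomized strong exponential time hypothesis [23].

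**Theorem 5.** *(a) Let D ≥ 2, φ ≥ 400 and M ≥ D²√φ log³M, with M ≥ 2. There is a φ-smooth instance with Θ(M) arcs and depth at most D for which, with probability at least 1/2, every sequence of optimal trees covering [0,1] has Ω(M√(φD)) changes of predecessor.*

*(b) Fix a ≥ 0 and 0 ≤ b < 2 with a + b > 0 and 2a + b/2 ≤ 1, and fix ε > 0. Under the orthogonal vectors hypothesis, no algorithm computes a loading in expected time O((m√(φD))^{1−ε}) on all discrete φ-smooth instances with D = m^{a+o(1)} and φ = m^{b+o(1)}.*

**Proof.** Both networks consist of chains from Lemma 2 that start at s and are otherwise disjoint, followed by single arcs to M terminals. Their depth is p² + 1. For the discrete case we round up with C = ⌈(nφ)²⌉, which adds at most η to the weight of a path.

The *ideal weight* of a route to a terminal is F − Σ_{i∈S} τ_i for its chain, plus the nominal weight of its last arc. If all chains satisfy Lemma 2, the actual weight minus the ideal weight lies in [−4η, 6η]. Since 10η < H/2, an ideal advantage of H/2 is then a strict actual advantage.

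In both networks there is a *reference chain* with S = {1, …, R}. It is joined to each terminal by a *reference arc* of nominal costs (H/2, H/2). On J_i the reference route has ideal weight F − τ_i + H/2.

(a) Take p = ⌊√(D−1)⌋. Add a chain with S = ∅ and join it to each terminal at nominal cost zero. The network has Θ(M) arcs. With probability at least 1 − 2M⁻², the reference route is strictly better at every midpoint μ_i and strictly worse at every endpoint of a cell. Each terminal then changes its predecessor at least 2R = Ω(√(φD)) times.

(b) Given two sets of M vectors, take p = ⌈M^{a/2}⌉ and φ = 400⌈M^b⌉. Then R = Θ(M^{(a+b)/2}) = O(M). Split the first set into O(M/R) groups of R vectors, repeating vectors if necessary.

For a group ξ₁, …, ξ_R we build one network. For each coordinate j it has a chain with S = {i : ξ_i[j] = 1}. Each vector ζ of the second set is a terminal. Chain j is joined to ζ at nominal cost zero whenever ζ[j] = 1. The terminals have demand 1, the other nodes have demand 0, and Ψ is uniform.

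If ξ_i is not orthogonal to ζ, then some route to ζ has ideal weight F − τ_i on J_i. It beats the reference route on the whole cell. If ξ_i is orthogonal to ζ, then at μ_i the reference route has ideal weight F − H/2, and every other route has ideal weight F. It is then strictly best near μ_i. So in any loading, the reference arc of ζ carries positive flow exactly when ζ is orthogonal to a vector of the group.

There are O(Mr) chains in all networks together, so all of them satisfy Lemma 2 with probability 1 − o(1). Each network has m = M^{1+o(1)} arcs, because 2a + b/2 ≤ 1. Building the networks takes M^{2+o(1)}/R time. The supposed algorithm would load them in expected time

$$O(M/R)\,(MR)^{1-\varepsilon+o(1)}\le M^{2-\varepsilon+o(1)} .$$

Stopping it after a large constant times this bound gives a bounded-error algorithm that contradicts the hypothesis. □

For example, take φ = 400 and D = m^{1/2+o(1)}. Under the hypothesis, Theorems 4 and 5 show that the smoothed complexity of loading is m^{5/4±o(1)}.

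### 5.3 Results for grid networks

It remains to compare the running time with N on a natural family of networks. Consider an L × L grid with arcs in both directions between neighbors, and an origin s with an arc to every node of the first column. This is the type of grid tested in [10], except that we take all costs independent and uniform on [0,1]. Here n = L² + 1, D = L and φ = 1.

**Theorem 6.** *On these grids, E[N_t] = Ω(√n) for every t in a column beyond L/2. Hence E[N] = Ω(n^{3/2}). LRL performs the tasks of Theorem 3 in expected time O(n^{5/4} log⁵n).*

**Proof.** The last claim is a case of Theorem 4. For the first, fix t, let L be large, and put κ = 2⁻⁹. We show that many small cycles each produce a breakpoint of d_t.

*Useful crosses.* A *cross* U is a 4 × 4 block of grid nodes without its four corners, with t ∉ U. Its twelve nodes form a cycle of the undirected grid. An arc is *inner* if it has an end in U.

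Let x be a node outside U with an arc into U, and let y be a node outside U with an arc from U. At parameter λ, let P(x,y) be the distance from s to x plus the distance from y to t, both measured in G − U. Let P₀ be the distance from s to t in G − U.

Call U *useful at λ* if min P(x,y) is finite and at most P₀ − κ. In that case select a minimizing pair by a fixed rule. It has x ≠ y, since P(x,x) ≥ P₀. Usefulness and the selected pair do not depend on the costs of the inner arcs.

Call an arc *heavy* if both its costs are at least κ. If a shortest s–t path at λ contains a heavy inner arc of U, then U is useful at λ. To see this, take x just before the first visit to U and y just after the last.

Let k = ⌊L/2⌋. At most 4^k simple paths with k arcs end at t. An arc fails to be heavy with probability at most 2⁻⁸. So the probability that one of these paths has at least k/2 arcs that are not heavy is at most 4^k · 2^k · 2^{−4k} = 2^{−k}. Otherwise every s–t path has at least k/2 heavy arcs.

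All but O(1) arcs of G are inner arcs of some cross, and each cross has O(1) inner arcs. Hence, uniformly in λ,

$$\sum_U\Pr[U\text{ is useful at }\lambda]=\Omega(L).\tag{5}$$

*Producing a breakpoint.* For each pair x ≠ y, fix arcs (x, x̄) and (ȳ, y) with distinct x̄, ȳ ∈ U. This is possible because outside nodes with exactly one neighbor in U have pairwise different neighbors there. The cycle of U gives two directed routes from x̄ to ȳ.

Call the twelve arcs of these routes, together with (x, x̄) and (ȳ, y), *cheap*. Let 𝓔_{xy} be the event that all costs of the cheap arcs are below κ/14 and all costs of the other inner arcs exceed κ. These events are disjoint for different pairs, and their probabilities are bounded below by a positive constant.

Condition on 𝓔_{xy}, and let (Δ₁, Δ₂) be the difference of the cost vectors of the two routes. Its density is bounded below by a positive constant near the origin. When Δ₁ and Δ₂ have opposite signs, the routes tie at a unique λ* ∈ (0,1). The substitution (Δ₁, Δ₂) = (ωλ*, −ω(1 − λ*)) with ω > 0 has Jacobian ω. So the density of λ* on (0,1) is also bounded below by a positive constant.

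Suppose that 𝓔_{xy} holds and that U is useful at λ* with selected pair (x,y). Then

$$d_t(\lambda^*)<P(x,y)+\kappa\le P_0 .$$

A shortest path at λ* must therefore visit U. Its part outside U weighs at least P(x,y), so all its inner arcs are cheap. It thus follows one of the two routes. Exchanging the routes gives another shortest path with a different slope. So λ* is a breakpoint of d_t.

The inner costs are independent of the other costs. Summing over the pairs (x,y), the probability that U produces a breakpoint in this way is at least a constant times ∫₀¹ Pr[U is useful at λ] dλ.

Different crosses produce different breakpoints almost surely, since the cycle of each contains an edge that is not on the cycle of the other. Now (5) gives E[N_t] = Ω(L). □

On these grids, every method that creates all labels needs Ω(n^{3/2}) expected time. The dichotomic method needs Ω(√n) shortest path computations in expectation for a single distant destination. LRL treats all destinations for the cost of Õ(n^{1/4}) such computations.

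## 6. Conclusions

The number N of extreme supported points is not a barrier for the one-to-all BSP problem once the points are stored implicitly. Comparing arcs with outdated labels gives an exact method whose smoothed running time is Õ(m√(φD)). On random grids this is polynomially less than N, and on every input the method is within a polylogarithmic factor of ratio labeling. In the ranges of Theorem 5, the bound is essentially best possible for listing the changes of the tree and, conditionally, for loading by any algorithm.

Some questions remain. The lower bounds do not cover D much larger than √m, or the one-to-one problem. The smoothed bound does not cover costs with only a constant number of possible values. We have not tested the method computationally, and its logarithmic factors may matter at practical network sizes.
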